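# Polar Subsampling: Learning Random Sparse Polynomials with Bounded Integer Coefficients from $o(ns)$ Queries in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a polynomial in $n$ Boolean variables with $s$ randomly placed non-zero coefficients, where $n\le s\le 2^{\delta n}$ for a fixed $\delta<1$. Sparse-graph codes learn it from $O(ns)$ noisy queries in time $O(ns\log s)$. They extract only a constant number of bits from each query, however weak the noise is. We show that a fast algorithm can extract many more.

Suppose that the coefficients are drawn independently from a fixed finite set of integers, or more generally from a finite Diophantine alphabet. Suppose also that the noise is Gaussian with $\mathrm{SNR}=s/\sigma^2\ge(\log s)^{\kappa}$, for a suitable constant $\kappa$. We learn the polynomial exactly, with high probability, from $O(ns/L)$ non-adaptive queries in time $O(ns\log s/L)$, where $L=\min\{\log\mathrm{SNR},\sqrt{\log s}\}$. For a fixed noise variance, both costs improve by a factor of order $\sqrt{\log s}$.

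When $s=\Theta(2^{\delta n})$, the query cost is optimal up to a constant among *all* algorithms for $n^\kappa\le \mathrm{SNR}\le2^{\sqrt n}$. At higher SNR it is within a factor $O(\sqrt{\log n})$ of optimal among algorithms that sample from $\mathrm{poly}(n)$ affine subspaces of size $s\cdot\mathrm{poly}(n)$. The main tool is a successive cancellation decoder over the integers, which infers almost all the samples of a hashing scheme without querying them. As an application, we sketch random graphs with polynomially many edges and polynomially small density. With $E$ expected edges and bounded noise variance, $O(E\sqrt{\log E})$ non-adaptive cut queries and near-linear time suffice.

## 1 Introduction

Learning a sparse polynomial on the Boolean cube from its values is a basic task in learning theory [8], and is the same as computing a sparse Walsh-Hadamard transform (WHT). Li and Ramchandran [10] proposed treating it as a communication problem. The polynomial is a random message, the queries form a code, and the aim is to approach capacity with a cheap decoder. Using sparse-graph codes, they obtained $O(ns)$ queries and time $O(ns\log s)$ under Gaussian noise.

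This viewpoint raises a question that sparse-graph codes leave unanswered. The message has $\Theta(ns)$ bits. A query returns a number of size about $\sqrt s$ with noise of size $\sigma$, so it could carry about $\frac12\log(s/\sigma^2)$ bits. Thus $O(ns)$ queries match the capacity bound only when the noise is as strong as the entire polynomial. Can a fast algorithm use the remaining bits?

In the worst case no algorithm can, as Theorem 2(c) below shows. For the random ensemble of [10], we show that a near-linear-time algorithm can.

### 1.1 Problem Setup

Logarithms are to base 2, and $N=2^n$. Writing the variables as $x_i=(-1)^{m[i]}$, the unknown polynomial is
$$f(\mathbf m)=\sum_{\mathbf k\in\mathbb F_2^n}\alpha[\mathbf k](-1)^{\langle\mathbf m,\mathbf k\rangle},\qquad \mathbf m\in\mathbb F_2^n .$$
A query at $\mathbf m$ returns $f(\mathbf m)$ plus fresh $\mathcal N(0,\sigma^2)$ noise. We put $\mathrm{SNR}=s/\sigma^2$, which is infinite if $\sigma=0$.

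**Definition 1** (Polynomial Ensembles). *Let $\mathcal A\subset\mathbb R\setminus\{0\}$ be finite, and let $P_{\mathcal A}$ be a distribution on $\mathcal A$. In the ensemble $\mathcal F(s,n,\mathcal A)$ of [10], the support is a uniformly random $s$-subset of $\mathbb F_2^n$. In the Bernoulli ensemble $\mathcal F^\circ(s,n,\mathcal A)$, each index is in the support independently with probability $s/N$. In both, the non-zero coefficients are i.i.d. from $P_{\mathcal A}$.*

Let $\Gamma$ be the additive group generated by $\mathcal A$. We fix a basis $\omega_1,\dots,\omega_\rho$ of $\Gamma$ and identify $\Gamma$ with $\mathbb Z^\rho$.

**Definition 2** (Diophantine Alphabet). *The alphabet $\mathcal A$ is Diophantine if there are $c,\mu>0$ such that $|\sum_i z_i\omega_i|\ge c\|\mathbf z\|_\infty^{-\mu}$ for every non-zero $\mathbf z\in\mathbb Z^\rho$.*

Integer and fixed-point alphabets are Diophantine with $\rho=1$, and the reader may keep this case in mind. So are all finite sets of real algebraic numbers, and Lebesgue-almost all finite sets of reals.

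The learner knows $n,s,\sigma,\delta$ and $\mathcal A$, but need not know $P_{\mathcal A}$. A query, a real arithmetic operation or comparison, and an operation on $O(\log s)$-bit words each cost one unit of time. Implied constants depend on $\delta$ and $\mathcal A$, and $s$ is assumed to be sufficiently large.

### 1.2 Our Approach and Contributions

The closest algorithms hash the coefficients into $\Theta(s)$ bins and then spend $\Theta(s)$ queries on each bit of the indices. For random supports, Scheibler, Haghighatshoar and Vetterli [13] use $O(s\log(N/s))$ noiseless queries. The algorithms of [9, 10] tolerate noise with $O(ns)$ queries. Later work handles arbitrary supports and tails [1] and other groups [3]. For general indices and $s\le 2^{\delta n}$, none of these bounds is below order $ns$. To our knowledge, the following is the first polynomial-time algorithm for the finite-alphabet ensemble that uses $o(ns)$ queries.

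**Theorem 1** (Noisy Learning). *Fix $\delta\in(0,1)$ and a Diophantine alphabet $\mathcal A$. There is a constant $\kappa$ with the following property. Let $n\le s\le2^{\delta n}$ and $\mathrm{SNR}\ge(\log s)^\kappa$, and put*
$$L=\min\{\log \mathrm{SNR},\sqrt{\log s}\}.$$
*A randomized non-adaptive algorithm learns $f\sim\mathcal F(s,n,\mathcal A)$ exactly, with probability $1-O(1/s)$, using $O(ns/L)$ queries and time $O(ns\log s/L)$. The same holds for $\mathcal F^\circ(s,n,\mathcal A)$.*

For fixed $\sigma$, and indeed for all $\sigma^2\le s\,2^{-\sqrt{\log s}}$, this gives $O(ns/\sqrt{\log s})$ queries and time $O(ns\sqrt{\log s})$. The next theorem accounts for both terms of $L$ and for the need for an ensemble.

**Theorem 2** (Converses). *Let $s=\Theta(2^{\delta n})$ and let $\mathcal A$ be finite. Consider algorithms, possibly adaptive and of unlimited running time, that make at most $Q$ queries and succeed with probability at least $1/2$.*

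*(a) If $n\le\mathrm{SNR}<\infty$, then learning $f\sim\mathcal F(s,n,\mathcal A)$ requires $Q=\Omega(ns/\log\mathrm{SNR})$.*

*(b) Let $\log n\le t=o(n)$. Suppose that in every run the queries lie in a union of at most $2^t$ affine subspaces, each of size at most $2^ts$. Then learning $f\sim\mathcal F(s,n,\mathcal A)$ requires $Q=\Omega(s\sqrt{n/t})$, even without noise.*

*(c) If $s$ is a power of two, then learning every $s$-sparse polynomial with coefficients in $\{0,1\}$ requires $Q=\Omega(ns)$, even without noise.*

So, for Diophantine alphabets, $s=\Theta(2^{\delta n})$ and $n^\kappa\le\mathrm{SNR}\le2^{\sqrt n}$, the query complexity is
$$\Theta(ns/\log \mathrm{SNR}),$$
and it is attained in near-linear time. At higher SNR we use $O(s\sqrt n)$ queries. Any design with $t=O(\log n)$, which includes ours and those of [9, 10, 13], needs $\Omega(s\sqrt{n/\log n})$.

Our decoder follows Arıkan's successive cancellation [2]. Haghighatshoar, Abbe and Telatar [6] discovered that a vanishing fraction of the Hadamard rows retains almost all the entropy of an i.i.d. integer source. Their theorem gives no rate, and they examine noise by simulation. Yuan et al. [14] develop successive cancellation for lossless analog compression. Exploiting divisibility by powers of two is an older idea, used in coin weighing [11] and in decoding Barnes-Wall lattices [12]. What we add is an explicit set of rows and a rounding schedule that give exact recovery under noise, with the order-optimal dependence on SNR. Our outer layer uses the ratio test and peeling of [10, 13], followed by standard random hashing as in [1].

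## 2 Learning Framework

The framework has two layers. The inner layer computes exact hash tables of the coefficients from few noisy queries. The outer layer reads the polynomial from these tables. Proofs are in the supplementary material.

### 2.1 Membership Query: A Two-Layer Design

Let $B=2^b$ satisfy $10s\le B<20s$. A *query group* is given by a set $I\subset[n]$ of size $b$ and a matrix $\mathbf G\in\mathbb F_2^{b\times(n-b)}$. These define the hash
$$\mathbf M^T\mathbf k=\mathbf k_I+\mathbf G\mathbf k_{I^c}.$$
The group uses the offset $\mathbf d=\mathbf 0$ and the unit offsets $\mathbf d=\mathbf e_i$ for $i\notin I$. The *table* of an offset is
$$U_{\mathbf d}[\mathbf j]=\sum_{\mathbf k:\ \mathbf M^T\mathbf k=\mathbf j}\alpha[\mathbf k](-1)^{\langle\mathbf d,\mathbf k\rangle},\qquad\mathbf j\in\mathbb F_2^b .$$
Its WHT can be queried, because
$$f(\mathbf M\boldsymbol\ell+\mathbf d)=\sum_{\mathbf j}U_{\mathbf d}[\mathbf j](-1)^{\langle\boldsymbol\ell,\mathbf j\rangle}.\tag{1}$$

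Bin $\mathbf j$ *passes the ratio test* if $U_{\mathbf 0}[\mathbf j]\neq0$ and $U_{\mathbf e_i}[\mathbf j]=\pm U_{\mathbf 0}[\mathbf j]$ for all $i\notin I$. A bin containing exactly one term, called a single-ton, passes. Its coefficient is $U_{\mathbf 0}[\mathbf j]$, the signs give $\mathbf k_{I^c}$, and then $\mathbf k_I=\mathbf j+\mathbf G\mathbf k_{I^c}$.

**Lemma 1** (Outer Layer). *Let $n\le s\le 2^{\delta n}$. There is a random choice of $O(1)$ query groups, independent of $f$, whose exact tables allow $f\sim\mathcal F^\circ(s,n,\mathcal A)$ to be recovered in time $O(ns)$ with probability $1-O(s^{-2})$.*

Earlier algorithms query (1) at all $B$ values of $\boldsymbol\ell$. For each unit offset, we will query only $O(B/L)$ of them.

### 2.2 Main Idea: A Simple Example

Let $X$ be an integer table of length 4 with WHT $y$. Then
$$y[00]-y[01]-y[10]+y[11]=4X[11].$$
If the first three samples are $3,1,1$, then $y[11]\equiv-1\pmod 4$. If we also know that $|y[11]|\le2$, the fourth query is unnecessary.

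To use this recursively, let $X$ have length $B$. Write $X'$ and $X''$ for the first and second halves of a vector. For binary strings $w$, viewed as nodes of a tree, define
$$X_\emptyset=X,\qquad X_{w0}=X_w'+X_w'',\qquad X_{w1}=X_w'-X_w''.$$
The samples of $y$ whose index begins with $w$ form the WHT of $X_w$. Let $r(w)$ be the number of ones in $w$, and put
$$S(w)=|w|-2r(w).$$

Suppose that we decode the tree from left to right. On reaching $w$, we will already know $X_w$ modulo $2^{r(w)}$. The entries of $X_w$ have typical size $2^{|w|/2}$, which is $2^{S(w)/2}$ in units of the modulus. If we query all samples below $w$ and invert the WHT, the noise in the same units has variance
$$\sigma^22^{|w|-b}\,4^{-r(w)}=2^{S(w)}\sigma^2/B.\tag{2}$$

Thus, when $S(w)$ is very negative, the congruence determines $X_w$ without any query. As long as $S(w)$ stays below a level $\Lambda$ of order $\log\mathrm{SNR}$, querying and rounding determine $X_w$ exactly. Along a random branch, $S$ is a simple random walk. It climbs to $\Lambda$ before turning negative with probability about $1/\Lambda$, and it stays non-negative for all $b$ steps with probability about $1/\sqrt b$. These are the two terms in $L$.

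## 3 Learning in the Presence of Noise

Exact recovery needs every entry of $X_w$ to be correct. Waiting until $S(w)$ is negative enough for this would cost an extra factor of $\log b$ in queries. We avoid that loss by rounding early and treating the result only as a prediction. The prediction error is again an independent symmetric integer source, but with a far smaller variance, so we can keep decoding it.

### 3.1 The Polar Query Set

**Definition 3** (Polar Query Set). *Fix integers $h\ge0$ and $\Lambda\ge1$. Let $q^*$ be the least power of two that is at least $\log(12b)$. Each branch of the tree is divided into consecutive stages labelled $q=4,8,16,\dots,q^*$, as follows.*

- *Stage $q$ starts with height $h_q$, where $h_4=h$ and $h_{2q}=-2^{q-1}$.*
- *Each bit 0 raises the height by one, and each bit 1 lowers it by one.*
- *Stage $q$ ends at the first node where it has read at least $q$ ones and its height is at most $-2q$. The next stage starts at that node.*

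*A branch is cut at the first node $w$ where stage $q^*$ ends (an inferred leaf) or, failing that, where $S(w)=\Lambda$ or $|w|=b$ (a queried leaf). The set $\mathcal T\subseteq\mathbb F_2^b$ consists of all strings that have a queried leaf as a prefix.*

### 3.2 Successive Cancellation with Recentering

The procedure $\mathtt{Decode}(w,R_w,C_w)$ receives a *residue* $R_w\equiv X_w\pmod{2^{r(w)}\Gamma}$ and a *center* $C_w$. Both are vectors over $\Gamma$, and both are zero at the root.

To *recenter* is to move each integer coordinate of $C_w$ to the nearest integer that is congruent modulo $2^{r(w)}$ to the corresponding coordinate of $R_w$. Ties are broken by independent fair coins.

**Step (1)** If a stage ends at $w$, recenter. If $w$ is an inferred leaf, return $C_w$.

**Step (2)** If $w$ is a queried leaf, recenter, and compute a noisy estimate $\widetilde X_w$ by an inverse WHT. Round each entry of $2^{-r(w)}(\widetilde X_w-C_w)$ to the nearest real number in
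$$\Gamma_\Lambda=\Big\{\sum_i z_i\omega_i:\ \mathbf z\in\mathbb Z^\rho,\ \|\mathbf z\|_\infty\le4^\Lambda\Big\}.$$
With $Z$ the rounded vector, return $C_w+2^{r(w)}Z$.

**Step (3)** Otherwise compute, in this order,
$$\widehat X_{w0}=\mathtt{Decode}(w0,\ R_w'+R_w'',\ C_w'+C_w''),$$
$$\widehat X_{w1}=\mathtt{Decode}(w1,\ \widehat X_{w0}-2R_w'',\ C_w'-C_w'').$$
Return the vector with halves $(\widehat X_{w0}+\widehat X_{w1})/2$ and $(\widehat X_{w0}-\widehat X_{w1})/2$.

If $\widehat X_{w0}$ is correct, then the residue passed to $w1$ is valid modulo $2^{r(w)+1}\Gamma$, because $X_{w1}=X_{w0}-2X_w''$.

**Proposition 1** (Inner Layer). *For each Diophantine alphabet there is $\kappa_0\ge1$ such that the following holds for fixed $h$ and large $b$. Suppose that*
$$4\log(12b)\le\Lambda\le\sqrt b,\qquad \sigma^2\le B\,2^{-\kappa_0\Lambda}.$$
*Let $X\in\Gamma^B$ have independent entries. Suppose that every integer coordinate $\xi$ of every entry is symmetric, with $\mathbb E\cosh\xi\le2^h$. Then $|\mathcal T|=O(B/\Lambda)$. From the noisy WHT of $X$ on $\mathcal T$, the decoder returns $X$ with probability $1-O(B^{-5})$, in time $O(Bb/\Lambda)$.*

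## 4 Application in Graph Sketching

A cut query returns the total weight of the edges leaving a chosen set of vertices. Without noise, $O(E\log V/\log E)$ non-adaptive queries determine a graph with $V$ vertices and $E$ edges, by a non-constructive argument [5]. Polynomial time is achieved adaptively in [4]. Fast non-adaptive Fourier methods use order $E\log V$ queries [1, 10]. For random graphs, Theorem 1 improves on the last bound and tolerates noise.

**Proposition 2.** *Fix $\theta\in(0,2)$ and a known distribution on a finite set of non-zero integer weights. Let each pair of $V$ vertices be an edge independently with a known probability $p$, with i.i.d. weights, where $E=p\binom V2=\Theta(V^\theta)$. Suppose that cut queries have $\mathcal N(0,\sigma^2)$ noise, with $E/\sigma^2\ge(\log E)^{\kappa'}$ for a suitable constant $\kappa'$. Then the weighted graph can be recovered with probability $1-o(1)$, in time $O(E\log^2E)$, from*
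$$O\!\left(\frac{E\log V}{\min\{\log(E/\sigma^2),\sqrt{\log E}\}}\right)$$
*non-adaptive cut queries.*

## 5 Conclusions

Placing an integer polar code inside a sparse-graph code reduces both the query cost and the runtime of learning random sparse polynomials over Diophantine alphabets. For $s=\Theta(2^{\delta n})$, it attains the optimal order of queries for $n^\kappa\le\mathrm{SNR}\le2^{\sqrt n}$. The results are asymptotic, and our constants are large.

Two ranges remain open. The first is SNR growing more slowly than $(\log s)^\kappa$. The second is whether polynomial time can match Theorem 2(a) when $\mathrm{SNR}=s^{\Omega(1)}$, which would mean $O(s)$ queries. By Theorem 2(b), those queries could not be covered by $s^{o(1)}$ affine subspaces of size $s^{1+o(1)}$.

---

# Supplementary Material

## A Proof of Theorem 1

First let $f\sim\mathcal F^\circ$. Put $\kappa=5\kappa_0$ and $\Lambda=\lfloor L/\kappa_0\rfloor$. For large $s$ we have $4\log(12b)\le\Lambda\le\sqrt b$. Also $B/\sigma^2\ge\mathrm{SNR}\ge2^{\kappa_0\Lambda}$.

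Fix the groups of Lemma 1, and let $W$ bound the absolute values of the integer coordinates of the elements of $\mathcal A$. Within a group, different bins involve disjoint sets of indices, so they are independent. The number $J$ of terms in a bin is binomial with mean $s/B\le1$. Hence
$$\mathbb Ee^{WJ}\le\exp(e^W-1)\le2^h$$
for a constant $h$.

As $\mathbf k$ ranges over a bin, $\mathbf k_{I^c}$ takes every value in $\mathbb F_2^{n-b}$ exactly once. So for $i\notin I$, exactly half of these indices have $k[i]=1$. The entry $U_{\mathbf e_i}[\mathbf j]$ is therefore a difference of two i.i.d. variables, and is symmetric. Its coordinates are at most $WJ$ in absolute value. By (1) and Proposition 1, each table $U_{\mathbf e_i}$ is recovered from $O(B/\Lambda)$ queries in time $O(Bb/\Lambda)$, with failure probability $O(B^{-5})$.

For the zero offset we query all $B$ points, invert the WHT, and round to $\Gamma_\Lambda$. Except with probability $O(B^{-5})$, every bin has at most $6b$ terms, so all entries lie in $\Gamma_\Lambda$. The noise variance is $\sigma^2/B$. By estimate (6) below, the rounding also fails with probability $O(B^{-5})$.

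There are $O(n)=O(s)$ tables. A union bound and Lemma 1 give total failure probability $O(s^{-2})$. The query cost is $O(B+nB/\Lambda)=O(ns/L)$. The time is $O(Bb+nBb/\Lambda+ns)=O(ns\log s/L)$. All queries are chosen in advance.

Finally, $\mathcal F$ is $\mathcal F^\circ$ conditioned on the support having size exactly $s$. That event has probability $\Omega(s^{-1/2})$ by Stirling's formula. The failure probability under $\mathcal F$ is thus $O(s^{-3/2})$. ∎

## B Proof of Lemma 1

Three groups remove all but a polynomially small fraction of the terms. A constant number of random groups then find the rest and correct any mistakes.

**The three peeling groups.** Put $\eta=s/B\le1/10$. Since $n-b=\Omega(b)$, there is a constant $\gamma\in(0,1/4]$ such that $a=\lfloor\gamma b\rfloor$ and $D=2^a$ satisfy
$$D^2\le(4/3)^{n-b}.$$
In particular $b+2a\le n$. Choose disjoint sets $I_0,I_1,I_2,I_3\subset[n]$ of sizes $b-a,a,a,a$. Group $c\in\{1,2,3\}$ uses $I=I_0\cup I_c$ and $\mathbf G=\mathbf 0$.

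A *sector* is the set of indices with a given value of $\mathbf k_{I_0}$. The $B/D$ sectors are independent. Each has $D$ bins in each group and contains $\eta D$ terms on average.

In each sector, we repeat the following at most $D$ times, while it is possible. Take a bin that passes the ratio test, read off a term, and subtract that term from its three bins. Let $\widehat f$ be the sum of all the terms read. A step updates and retests three bins in time $O(n)$, so the total time is $O(nB)$.

A *stopping set* is a non-empty set of terms of which no bin contains exactly one. Call a sector *good* if:

1. it contains at most $D$ terms;
2. no set of two or more of its terms in a common bin would, on its own, pass the ratio test;
3. it contains no stopping set of size at most $D$.

In a good sector, induction using condition 2 shows that every step removes a true term. Conditions 1 and 3 then show that all terms are removed. We bound the probability that each condition fails.

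*Condition 1.* The failure probability is at most $(\eta D)^D/D!\le(e\eta)^D\le2^{-D}$.

*Condition 2.* Let $u\ge2$, let $a_1,\dots,a_u$ be non-zero reals, and let $\epsilon_1,\dots,\epsilon_u$ be independent uniform signs. The expression $(\sum a_i\epsilon_i)^2-(\sum a_i)^2$ is a non-zero multilinear polynomial of degree two in the signs. It is therefore non-zero with probability at least $1/4$.

It follows that $u$ terms placed independently and uniformly in a bin pass the test with probability at most $(3/4)^{n-b}\le D^{-2}$. Bound the sum over $u$-subsets of a bin by $1/u!$ times the sum over all ordered $u$-tuples. The expected number of offending sets in a sector is then at most
$$3D\sum_{u\ge2}\frac{\eta^u}{u!}\,D^{-2}\le\frac1D.$$

*Condition 3.* A stopping set of size $u\in[2,D]$ occupies at most $\lfloor u/2\rfloor$ bins of each group. There are at most $(2eD/u)^{3u/2}$ ways to choose that many bins in all three groups. For each choice, the number of terms whose three bins are all chosen is binomial, with mean at most $\eta u^3/(8D^2)$. The failure probability is therefore at most
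$$\sum_{u=2}^D\Big(\frac{2eD}u\Big)^{3u/2}\Big(\frac{e\eta u^2}{8D^2}\Big)^u\le\sum_{u=2}^D\Big(\frac12\sqrt{\frac uD}\Big)^u\le\frac2D.$$

So a sector is bad with probability at most $4/D$. Since $B/D^2\ge\sqrt B$, a Chernoff bound shows that at most $8B/D^2$ sectors are bad, except with probability $e^{-\sqrt B}$. All sectors satisfy condition 1, except with probability $B2^{-D}$. On these events, each bad sector contributes at most $2D$ terms to the residual $g=f-\widehat f$. Thus $g$ has at most $16B/D$ terms.

**The clean-up groups.** Take $2C$ further groups, with $I=[b]$ and independent uniform matrices $\mathbf G$. They are independent of $g$. Subtracting $\widehat f$ from their tables gives the tables of $g$, in time $O(nB)$.

Two distinct indices collide in such a group with probability at most $1/B$. So a fixed index shares its bin with another index of the support of $g$ with probability at most $\pi=16/D=s^{-\Omega(1)}$.

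From the first $C$ groups, list the index read from every bin that passes the ratio test. The list has at most $CB$ members. It contains the support of $g$, except with probability $B\pi^C$.

For each listed $\mathbf k$, take the majority value of $U_{\mathbf 0}[\mathbf M^T\mathbf k]$ over the other $C$ groups, which are independent of the list. This equals the coefficient of $g$ at $\mathbf k$, except with probability $2^C\pi^{C/2}$. A large enough constant $C$ makes the total failure probability $O(s^{-2})$. ∎

## C Proof of Proposition 1

### C.1 Size of the Query Set and Runtime

Follow a branch with independent uniform bits, and let $\nu\le b$ be the depth of its leaf. We first show that
$$\mathbb E\nu=O(\Lambda).\tag{3}$$

Continue the branch indefinitely, so that all stages end almost surely. Split stage $q$ into two phases.

- The *waiting phase* lasts until the stage has read $q$ ones. Its length $\tau_q$ is a sum of $q$ geometric variables, so $\mathbb E\tau_q=2q$ and $\mathbb E\tau_q^4=O(q^4)$. At its end the height is $h_q+\tau_q-2q$.
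- The *descent phase* lasts until the walk has dropped by a further $\Delta_q=\max\{h_q+\tau_q,0\}$.

Let $K=4+8+\dots+q^*$. Then $K<2q^*\le4\log(12b)\le\Lambda$.

Let $\Delta=\sum_q\Delta_q$. We have $\Delta_4=h+\tau_4$. For $q\ge8$ we have $h_q=-2^{q/2-1}$, and so $\Delta_q\le\tau_q^2\,2^{1-q/2}$. By the triangle inequality in $L^2$,
$$(\mathbb E\Delta^2)^{1/2}\le O(1)+\sum_{q\ge8}O(q^22^{-q/2})=O(1).$$

When descent phase $q$ starts, $S\ge-K-\sum_{q'<q}\Delta_{q'}$. A simple random walk needs expected time $xy$ to fall by $x$ or rise by $y$. Given the past, the expected part of this phase that lies before $\nu$ is therefore at most
$$\Delta_q\Big(\Lambda+K+\sum_{q'<q}\Delta_{q'}\Big).$$
Summing over all phases gives $\mathbb E\nu\le2K+\mathbb E[\Delta(\Lambda+K+\Delta)]=O(\Lambda)$. This proves (3).

Let $S_i$ be the value of $S$ at depth $i$. Optional stopping for the martingale $S_i^2-i$ gives $\mathbb ES_\nu^2=\mathbb E\nu$. By Markov's inequality and $\Lambda^2\le b$,
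$$\frac{|\mathcal T|}B\le\Pr(S_\nu=\Lambda)+\Pr(\nu=b)\le\frac{\mathbb E\nu}{\Lambda^2}+\frac{\mathbb E\nu}b=O(1/\Lambda).$$

The vectors at all visited nodes have total length $B(1+\mathbb E\nu)=O(B\Lambda)$. This bounds the cost of Steps (1) and (3). Residues can be kept reduced, so all integers have $O(b)$ bits. The set $\Gamma_\Lambda$ has $2^{O(\sqrt b)}$ elements and is sorted once. The inverse transforms and binary searches in Step (2) then cost $O(|\mathcal T|b)$. The total is $O(B\Lambda+Bb/\Lambda)=O(Bb/\Lambda)$.

### C.2 Evolution of the Prediction Error

Consider an ideal run, with the same coins, in which every call returns the correct vector. The actual run agrees with it up to the first incorrect leaf. It therefore suffices to bound the probability that some leaf errs in the ideal run.

Define the normalized prediction error
$$Y_w=2^{-r(w)}(X_w-C_w).$$
Step (3) gives
$$Y_{w0}=Y_w'+Y_w'',\qquad Y_{w1}=(Y_w'-Y_w'')/2.\tag{4}$$
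Since $R_w\equiv X_w$, recentering replaces each coordinate of $Y_w$ by its nearest integer, with ties broken by a fair coin.

Distinct entries of $Y_w$ depend on disjoint sets of entries of $X$ and on disjoint sets of coins, so they are independent. All of these operations preserve the symmetry of each coordinate.

**Lemma 2** (Rounding). *Let $q\ge4$. Let $\xi$ be symmetric with $\mathbb Ee^{2^q\xi}\le e$, and let $\xi^*$ be a nearest integer to $\xi$. Then $\mathbb E\cosh\xi^*-1\le2^{-2^{q-1}}$.*

*Proof.* If $\xi^*\ne0$, then $|\xi|\ge\frac12$, and so
$$|\xi^*|\le|\xi|+\tfrac12\le1+2^q\big(|\xi|-\tfrac12\big).$$
Also $\cosh x-1\le e^{|x|}/2$ for all $x$, and $\mathbb Ee^{2^q|\xi|}\le2e$ by symmetry. Therefore
$$\mathbb E\cosh\xi^*-1\le\tfrac12\,e^{1-2^{q-1}}\cdot2e=e^{2-2^{q-1}}\le2^{-2^{q-1}}.$$
The last step uses $2^{q-1}(1-\ln2)\ge2$. ∎

We claim the following. At a node of height $H$, where the current stage has read $u$ ones, every coordinate $\xi$ of $Y_w$ satisfies
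$$\mathbb Ee^{\lambda\xi}\le\exp(2^H\lambda^2)\qquad\text{for }|\lambda|\le2^u.\tag{5}$$
Here the extra recentering in Step (2) has not yet been applied. At a node where a stage ends, (5) refers to the old stage before Step (1) and to the new stage after it.

For symmetric $\xi$ and $|\lambda|\le1$, the power series of $\cosh$ gives
$$\mathbb Ee^{\lambda\xi}=\mathbb E\cosh\lambda\xi\le\exp\big(\lambda^2(\mathbb E\cosh\xi-1)\big).$$
So (5) holds at the root.

By (4) and independence, a bit 0 replaces $2^H$ by $2^{H+1}$ and keeps the range of $\lambda$. A bit 1 replaces $2^H$ by $2\cdot2^H/4=2^{H-1}$ and doubles the range. Thus (5) persists within a stage.

At the end of stage $q$ we have $u\ge q$ and $H\le-2q$. Taking $\lambda=2^q$ in (5) verifies the hypothesis of Lemma 2. After recentering, (5) therefore holds with $u=0$ and $H=-2^{q-1}=h_{2q}$. This proves the claim.

### C.3 Errors at the Leaves

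**Inferred leaves.** The output is correct exactly when $Y_w=0$ after recentering. We have $\cosh1-1>1/2$ and $2^{q^*-1}\ge6b$. By Lemma 2, each coordinate is non-zero with probability at most $2B^{-6}$.

**Queried leaves.** Stage $q$ ends either on reading its $q$-th one, at height at least $h_q-q$, or later, at height exactly $-2q$. Both values are at least $h_{2q}$. Starting a new stage therefore never raises the height. Hence every node has height at most $h+S(w)\le h+\Lambda$.

Apply (5) with $\lambda=\pm2^{-(h+\Lambda)/2}$. This gives
$$\Pr\big(|\xi|\ge6b\,2^{(h+\Lambda)/2}\big)\le2e^{1-6b}.$$
For large $b$ we have $\Lambda\ge h$ and $12b\le2^\Lambda$, so the threshold is at most $4^\Lambda/2$. Recentering changes $\xi$ by at most $1/2$ and makes it an integer. After recentering, each entry of $Y_w$ thus lies in $\Gamma_\Lambda$, except with probability $O(B^{-6})$.

Distinct elements of $\Gamma_\Lambda$ differ by at least $c(2\cdot4^\Lambda)^{-\mu}$. By (2), the noise $\zeta$ in the quantity being rounded is Gaussian with variance at most $2^{(1-\kappa_0)\Lambda}$. Take $\kappa_0=4\mu+4$. Half the minimum gap is then $\Omega(2^{3\Lambda/2})$ standard deviations, which exceeds $b$ for large $b$. Hence
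$$\Pr\big(|\zeta|\ge\tfrac c2(2\cdot4^\Lambda)^{-\mu}\big)\le2e^{-b^2/2}.\tag{6}$$

The leaves have $B$ entries in total, each with $\rho$ coordinates. A union bound gives failure probability $O(B^{-5})$. ∎

## D Proof of Theorem 2

The support has entropy $\log\binom Ns\ge s\log(N/s)=\Omega(ns)$.

View $f(\mathbf m)$ as an element of $\mathbb Z^\rho$, and let $\bar f(\mathbf m)\in\mathbb R^\rho$ be its mean under $\mathcal F^\circ$. Under $\mathcal F^\circ$, each coordinate is a sum of independent bounded variables with total variance $O(s)$. Bernstein's inequality and a union bound show that, for a large constant $C$,
$$\max_{\mathbf m}\|f(\mathbf m)-\bar f(\mathbf m)\|_\infty\le C\sqrt{ns}\tag{7}$$
fails with probability at most $N^{-2}$. After conditioning on the size of the support, (7) fails under $\mathcal F$ with probability $O(1/N)$. Under $\mathcal F$, the left side of (7) is always $O(s)$.

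**Part (a).** Passing to real values, we obtain $\mathbb E\max_{\mathbf m}|f(\mathbf m)-\bar f(\mathbf m)|^2=O(ns)$. However the next query $\mathbf m$ is chosen, its answer minus $\bar f(\mathbf m)$ thus has second moment at most $\sigma^2+O(ns)$.

The Gaussian maximizes entropy for a given second moment. So, given the past and the algorithm's coins, each answer carries at most
$$\tfrac12\log(1+O(n\,\mathrm{SNR}))=O(\log\mathrm{SNR})$$
bits about $f$. The chain rule and Fano's inequality for the support complete the proof.

**Part (b).** Any noise can be simulated with the algorithm's coins. Fix the coins so that the success probability is at least $1/2$. Then, with probability at least $1/3$, the polynomial is recovered and satisfies (7). There are at least $\frac13\binom Ns$ such polynomials. We give each of them a short description.

First, enlarge each of the covering subspaces to dimension $u=\lceil\log s+t\rceil\le n$. Listing them takes $O(2^tn^2)=o(s)$ bits.

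Second, consider one subspace $\mathbf m_0+\mathrm{span}(\mathbf v_1,\dots,\mathbf v_u)$. For $\mathbf y\in\{0,1\}^u$,
$$f\Big(\mathbf m_0+\sum_iy_i\mathbf v_i\Big)=\sum_{\mathbf k}\alpha[\mathbf k](-1)^{\langle\mathbf m_0,\mathbf k\rangle}\prod_{i:\langle\mathbf k,\mathbf v_i\rangle=1}(1-2y_i)=\sum_{P\subseteq[u]}2^{|P|}c_P\prod_{i\in P}y_i,$$
with all $c_P\in\Gamma$.

Put $r=\lfloor u/2-2\sqrt{ut}\rfloor$, which is positive for large $n$. The residues modulo $2^r\Gamma$ of the $c_P$ with $|P|<r$ determine $f$ modulo $2^r\Gamma$ on the whole subspace. By Hoeffding's inequality there are at most $2^ue^{-8t}$ such sets $P$. Recording these residues for all subspaces takes at most $2^t\cdot2^ue^{-8t}\cdot\rho n=O(s)$ bits, since $n\le2^t$.

Third, record the answers in order. Each answer is known modulo $2^r\Gamma$ and satisfies (7). It therefore takes at most
$$\rho\Big\lceil\log\big(2C\sqrt{ns}\,2^{-r}+1\big)\Big\rceil=O(\sqrt{nt})$$
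bits.

This description allows the algorithm to be replayed, so it determines $f$. Hence $O(s)+O(Q\sqrt{nt})\ge\Omega(ns)$, which gives $Q=\Omega(s\sqrt{n/t})$.

**Part (c).** We use subspace indicators, the standard hard instances for such problems (see [7]). Let $s=2^a$ and $u=n-a$. For $\mathbf G\in\mathbb F_2^{a\times u}$, define
$$f_{\mathbf G}(\mathbf x,\mathbf y)=\sum_{\mathbf k\in\mathbb F_2^a}(-1)^{\langle\mathbf k,\mathbf x+\mathbf G\mathbf y\rangle}=s\cdot1_{\{\mathbf x=\mathbf G\mathbf y\}}.$$
These are $s^u$ distinct polynomials, each with $s$ coefficients equal to 1. Fix the coins so that at least half of them are learned.

A query can be skipped if its $\mathbf y$ lies in the span of the vectors $\mathbf y$ from earlier queries with non-zero answers, since its answer is already determined. A run then has at most $u$ non-zero answers. So the number of transcripts is at most $\sum_{i\le u}\binom Qi\le(e(Q+u)/u)^u$. This must be at least $s^u/2$, which gives $Q\ge u(s/(2e)-1)=\Omega(ns)$. ∎

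## E Proof of Proposition 2

Label the vertices by distinct elements of $\mathbb F_{2^l}$, where $l=\lceil\log V\rceil$. Put $n=2l$ and $\phi(v)=(v,v^3)\in\mathbb F_2^n$, as in the double-error-correcting BCH code.

If $u\neq v$ and $\phi(u)+\phi(v)=(x,y)$, then $x\neq0$, and $u,v$ are the roots of $z^2+xz+(y+x^3)/x$. Hence distinct pairs have distinct non-zero indices $\mathbf k_{uv}=\phi(u)+\phi(v)$. Solving this quadratic inverts the map, or shows that an index is outside its image. This takes $O(l)$ word operations, using Euclid's algorithm and a precomputed solver for the linear map $z\mapsto z^2+z$.

For $\mathbf m\in\mathbb F_2^n$, query the cut $\{v:\langle\mathbf m,\phi(v)\rangle=1\}$. Let $w_{uv}$ be the edge weights and $w_{\rm tot}$ their sum. Twice the cut value is
$$w_{\rm tot}-g(\mathbf m),\qquad\text{where}\qquad g(\mathbf m)=\sum_{\{u,v\}}w_{uv}(-1)^{\langle\mathbf m,\mathbf k_{uv}\rangle}.$$

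For uniform $\mathbf m$, the value $g(\mathbf m)$ has mean zero and variance $\sum w_{uv}^2$, whose expectation is $O(E)$. Average the doubled answers to $\lceil E\sqrt{\log E}\rceil$ independent uniform queries. The mean squared error for $w_{\rm tot}$ is $O(1/\sqrt{\log E})$. Rounding therefore gives the integer $w_{\rm tot}$ with probability $1-o(1)$. On that event, every other cut query gives a value of $g$ with noise variance $4\sigma^2$.

The learner now draws its own polynomial $g^\circ$. Each index outside $\{\mathbf k_{uv}\}$ is included independently with probability $p$, with a coefficient from the weight distribution. To do this, it samples a Bernoulli support in $\mathbb F_2^n$ and discards the indices of vertex pairs. Then $g+g^\circ$ has exactly the law $\mathcal F^\circ(s,n,\mathcal A)$, where $\mathcal A$ is the weight set and $s=p2^n=\Theta(E)$. The proof of Theorem 1 for $\mathcal F^\circ$ does not require $s$ to be an integer.

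For any fixed $\delta\in(\theta/2,1)$ and large $V$, we have $n\le s\le2^{\delta n}$. With $\kappa'=\kappa+1$, Theorem 1 recovers $g+g^\circ$, and hence the graph, within the stated number of queries.

All cuts are chosen in advance. The learner aborts if its sampled support exceeds $2s$, which has probability $o(1)$. Otherwise, evaluating $g^\circ$ at the queries takes $O(n)$ transforms of length $B$, by (1). The total time is $O(E\log^2E)$. ∎
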